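# Transformers Meet the Minimax Limit: A Sharp Approximation Theory for In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained transformer can learn a new regression task from the examples in its prompt. For classes of tasks satisfying a Barron-type Fourier condition, Li, Jiao, Huang, Wei and Chen constructed a transformer with $L$ layers and dimension $d+2n+7$ whose risk after $N$ examples is of order $\sqrt{\log N/N}+n/L+\log|\mathcal N_\varepsilon|/n$, where $|\mathcal N_\varepsilon|$ is a covering number. We improve all three terms within the same architecture. The depth term becomes $2^{-L/3}$, and the covering number disappears. The statistical term becomes $d^{-1}N^{-(d+2)/(2d+2)}$ for $d\le\log N$ and $1/(\sqrt N\log N)$ for $d\ge\log N$. A matching lower bound shows that this is the minimax risk, up to universal constants, in every dimension. Logarithmic depth suffices to attain it, and is necessary unless logarithmic space has polynomial-size threshold circuits of sublogarithmic depth.

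## 1 Introduction

### 1.1 In-context learning

In-context learning (ICL) is the ability of a model with frozen weights to infer a task from its prompt (Brown et al., 2020). In the regression version (Garg et al., 2022), the prompt contains $N$ noisy values of an unknown function $f$ and a query point $x_{N+1}$. A single forward pass must return an estimate of $f(x_{N+1})$.

### 1.2 A sharp approximation theory for in-context learning?

**Prior work: transformers as universal in-context learners.** Li et al. (2025) consider classes $\mathcal F$ of functions on the unit ball of $\mathbb R^d$ with a finite Barron-style parameter $C_{\mathcal F}$, recalled in Section 2.3. Their Theorem 1 gives a transformer with $L$ layers and dimension $d+2n+7$ whose risk at noise level $\sigma$ is, with probability $1-O(N^{-10})$, at most of order

$$\Big(\sqrt{\frac{\log N}{N}}+\frac nL\Big)C_{\mathcal F}(C_{\mathcal F}+\sigma)+\frac{C_{\mathcal F}^2\log|\mathcal N_\varepsilon|}{n}.\tag{1}$$

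Here $\mathcal N_\varepsilon$ is a joint cover of the class and the ball, so $\log|\mathcal N_\varepsilon|\ge d\log(1/\varepsilon)$. The transformer solves a Lasso problem over $n$ fixed features by proximal gradient steps.

**Transformers as optimal in-context learners?** For (1) to reach its smallest value, the depth must be at least of order $dN$. No lower bound accompanies (1), and its authors leave the correct dependence on $N$ and $L$ as an open problem. That problem is the subject of this paper.

### 1.3 An overview of our main contributions

Suppose for this overview that $C_{\mathcal F}\asymp\sigma\asymp1$. Under the same assumptions and with the same architecture, we construct a transformer whose risk is at most of order

$$\frac1n+2^{-L/3}+\begin{cases}d^{-1}N^{-\frac{d+2}{2d+2}},&d\le\log N,\\[2pt] \dfrac1{\sqrt N\log N},&d\ge\log N.\end{cases}\tag{2}$$

We prove that no estimator can improve the last term. In particular, the familiar rate $N^{-1/2}$ is not the right one for these classes, however large $d$ is. We also give a complexity-theoretic lower bound on the depth. In low dimension we sharpen $1/n$ to $\widetilde O(n^{-1-2/d})$.

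### 1.4 Related work

**In-context learning.** Kim et al. (2024) and Ching et al. (2026) obtain optimal or nearly optimal in-context rates for Besov and Hölder classes. These rates suffer from the curse of dimensionality and require regular input densities. Bai et al. (2023) and Yan et al. (2026) implement linear and Gaussian-kernel ridge regression, with depth growing with the condition number. Much shallower solvers come from Newton iterations (Fu et al., 2024) and from the GD++ transformation of the inputs (von Oswald et al., 2023; Vladymyrov et al., 2024). Our solver is a regularized variant of GD++.

**Barron classes and random features.** For fixed $d$, Ma and Yang (2026) show that least squares over deep networks learns the spectral Barron ball at the rate $N^{-(d+2)/(2d+2)}$, and that this is optimal up to logarithms. So the exponent in (2) is already known for that larger class, outside ICL and with constants depending on $d$. What is new here is the exact order for the classes of Li et al., jointly in $N$ and $d$, and its attainment in context. Sinusoids were used as hard instances by Barron (1993) and Klusowski and Barron (2017).

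Our function classes are of the type introduced by Rahimi and Recht (2008). For these, ridge regression on random features gives the rate $N^{-1/2}$ (Rudi and Rosasco, 2017). We need one set of features for all tasks and all input distributions. We obtain it by duality, as in the approximation of zonoids (Bourgain et al., 1989) and in Chen et al. (2023). The low-dimensional refinement uses the stratification idea of Makovoz (1996).

**Representation theory of transformers.** Merrill and Sabharwal (2023) simulate transformers by threshold circuits, and Sanford et al. (2024) prove conditional logarithmic depth bounds for graph problems. Our depth bound combines a simulation of this kind with a reduction to regression on independent samples.

### 1.5 Notation

The symbols $\lesssim,\asymp,O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithms. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The unit ball of $\mathbb R^d$ is $\mathcal B$, and $\|g\|_\infty=\sup_{\mathcal B}|g|$. Finally, $[m]=\{1,\dots,m\}$, $t_\pm=\max\{\pm t,0\}$, $\bar\omega=\omega/\|\omega\|$, and $\mathrm i=\sqrt{-1}$.

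## 2 Problem formulation

### 2.1 Setting: in-context learning

Let $N\ge2$. The inputs $x_1,\dots,x_{N+1}$ are i.i.d. from an arbitrary unknown distribution $\mathcal D$ on $\mathcal B$. The labels are $y_i=f(x_i)+z_i$ for $i\le N$. The noise variables are i.i.d., independent of the inputs, centered, and satisfy $\mathbb Ee^{tz_i}\le e^{\sigma^2t^2/2}$ for all $t$. The risk of a prediction $\widehat y$ is $\mathbb E(\widehat y-f(x_{N+1}))^2$.

### 2.2 Transformer architecture

We use the architecture and input encoding of Li et al. (2025) without change. Put $y_{N+1}=0$ and $w_i=\mathbb 1\{i\le N\}$. The input $H\in\mathbb R^{D\times(N+1)}$ has columns $h_i=(x_i,1,y_i,w_i,0,\dots,0)$. A layer with $M$ heads applies

$$H\mapsto H+\frac1N\sum_{k=1}^MV_kH\,\sigma_{\sf attn}\big((Q_kH)^\top K_kH\big),\qquad\text{then}\qquad H\mapsto H+U(WH)_+ .$$

All parameter matrices are $D\times D$, and $\sigma_{\sf attn}(t)=e^t/(1+e^t)$ acts entrywise. The prediction is the entry $(D,N+1)$ after $L$ layers.

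### 2.3 Key quantities

**Barron-style parameter.** Suppose each $f\in\mathcal F$ has the form $f(x)=\int e^{\mathrm i\omega^\top x}F_f(\omega)\,d\omega$ on $\mathcal B$. Li et al. define

$$C_{\mathcal F}=\sup_{f\in\mathcal F}|f(0)|+\int\|\omega\|\sup_{f\in\mathcal F}|F_f(\omega)|\,d\omega .$$

We work with a more general family. For $\omega\ne0$, let $\psi_\omega(x)=(e^{\mathrm i\omega^\top x}-1)/\|\omega\|$. This is a 1-Lipschitz function of $\bar\omega^\top x$ that vanishes at $0$. On $\mathcal B$ it satisfies

$$|\psi_\omega(x)|\le\min\{1,2/\|\omega\|\},\qquad|\psi_\omega(x)-\mathrm i\bar\omega^\top x|\le\|\omega\|/2.\tag{3}$$

Given a probability measure $\nu$ on $\mathbb R^d\setminus\{0\}$, a number $C>0$ and $\iota\in\{0,1\}$, let $\mathcal F(\nu,C,\iota)$ consist of the functions

$$f(x)=b+a^\top x+\operatorname{Re}\int\rho(\omega)\psi_\omega(x)\,\nu(d\omega),\qquad|b|\le C,\quad\|a\|\le\iota C,\quad|\rho|\le C .$$

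Every class with $C_{\mathcal F}\le C$ is contained in $\mathcal F(\nu,C,0)$, where $\nu(d\omega)\propto\|\omega\|\sup_f|F_f(\omega)|\,d\omega$. The option $\iota=1$ adds linear functions, which Li et al. treat through a point mass in the Fourier transform of $\nabla f$. We separate the two cases because their rates differ.

**Statistical rate.** Define

$$s=\max\Big\{1,\frac{C\sqrt N}\sigma\Big\},\qquad\kappa=\min_{k\in[d]}k\,s^{1/(k+1)},\qquad\mathsf r=\frac1{s\kappa}+\frac1N+\iota\,\frac{\min\{d,s\}}{s^2}.$$

The choices $k=1$ and $k=\lfloor\log(es)\rfloor$ give

$$1\le\kappa\le\sqrt s,\qquad\text{and}\qquad\kappa\le e\log(es)\ \text{ if }d\ge\log(es).\tag{4}$$

The map $t\mapsto ts^{1/t}$ decreases on $[1,\log s]$ and is at least $\log(es)$ for $t\ge1$. Hence $\kappa\asymp d\,s^{1/(d+1)}$ when $d\le\log(es)$, and $\kappa\asymp\log(es)$ otherwise.

**Approximation rate.** Define $\mathsf a_d(n)=n^{-1}\min\{1,\ d\,n^{-2/d}\log^3(en)\}$.

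## 3 Main results: transformers as minimax-optimal in-context learners

**Theorem 1.** *Fix $d,n,L\ge1$, $N\ge2$, $\sigma>0$ and a class $\mathcal F(\nu,C,\iota)$. There is a transformer with the following properties.*

*i) It has $L$ layers, two heads per layer, dimension $D=d+2n+7$, and weights of magnitude at most $N^{O(1)}$.*

*ii) For every $f$ in the class and all input and noise distributions allowed in Section 2.1,*

$$\mathbb E\big(\widehat y-f(x_{N+1})\big)^2\lesssim C^2\big(\mathsf r+\mathsf a_d(n)+2^{-L/3}\big).\tag{5}$$

*iii) With probability $1-O(N^{-10})$ over the $N$ examples, the expectation over $x_{N+1}$ alone obeys (5) with the additional term $(C^2+\sigma^2)(\log N)/N$.*

**Theorem 2.** *Fix $d,n,N,C,\sigma$ and $\iota$.*

*i) There are $\nu$ and $\mathcal D$ such that, under $\mathcal N(0,\sigma^2)$ noise, every estimator has risk $\gtrsim C^2\mathsf r$ for some $f\in\mathcal F(\nu,C,\iota)$. If $\iota=0$, this already holds on a finite class $\mathcal F$ of Schwartz functions with $C_{\mathcal F}\le C$.*

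*ii) There are $\mathcal D$ and a class with $C_{\mathcal F}\le C$ such that every $n$-dimensional subspace of $L^2(\mathcal D)$ has squared distance $\gtrsim C^2\mathsf a_d(n)/\log^6(en)$ from some member of the class.*

For the depth bound, let $\mathsf{PERM}_\ell$ be the following problem: given $\ell$ permutations of $[\ell]$ as 0/1 matrices, decide whether $\pi_\ell\circ\dots\circ\pi_1(1)=1$. It is complete for logarithmic space under first-order projections (Immerman and Landau, 1995).

**Theorem 3.** *Fix $c\ge1$, and let $d=\ell(\ell+1)$ and $N\le d^c$. There is a measure $\nu$ with the following property. Suppose that a transformer with $L,D,M\le d^c$ and weights at most $2^{d^c}$ in magnitude has risk at most $(10d)^{-6}$ for all $f\in\mathcal F(\nu,1,0)$ and all $\mathcal D$, under noise uniform on $[-1,1]$. Then $\mathsf{PERM}_\ell$ has a threshold circuit of size $\ell^{O_c(1)}$ and depth $O_c(L)$.*

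**Comparison with the earlier guarantee.** We have $C^2\mathsf r\lesssim C\sigma/\sqrt N+C^2/N$ and $\mathsf a_d(n)\le1/n$. The extra term in Theorem 1(iii) is dominated by (1) whenever (1) is below the trivial bound $C^2$. Thus Theorem 1 improves (1) throughout its nontrivial range. For $C\asymp\sigma\asymp1$ and $\iota=0$, the following orders suffice.

| | Risk | $n$ | $L$ |
|---|---|---|---|
| Li et al. (2025) | $\sqrt{\log N/N}$ | $\sqrt{N/\log N}\,\log\lvert\mathcal N_\varepsilon\rvert$ | $(N/\log N)\log\lvert\mathcal N_\varepsilon\rvert$ |
| Theorem 1, same risk | $\sqrt{\log N/N}$ | $\sqrt{N/\log N}$ | $\log N$ |
| Theorem 1, $d\le\log N$ | $d^{-1}N^{-(d+2)/(2d+2)}$ | $\widetilde O(N^{d/(2d+2)})$ | $\log N$ |
| Theorem 1, $d\ge\log N$ | $1/(\sqrt N\log N)$ | $\sqrt N\log N$ | $\log N$ |

**Optimality.** The three terms of (5) are optimal in different senses.

- The statistical term is unconditionally optimal, in the worst case over classes, for all $N,d,C,\sigma$.
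- The width term is optimal up to logarithms among methods that combine a fixed set of $n$ features.
- The depth term is conditionally optimal up to the constant in the exponent. If $2^{-L/3}$ could be replaced by $2^{-Lg(L)}$ with $g\to\infty$, Theorem 3 would apply with $L=o(\log d)$. Every problem in logarithmic space would then have polynomial-size threshold circuits of sublogarithmic depth.

**Where the gain comes from.** Frequencies of norm above $R$ have amplitude $O(1/R)$ and contribute $O(1/(R\sqrt N))$ to the risk. The remaining frequencies produce a feature matrix of nuclear norm at most $e^R$, in every dimension. They are therefore negligible until $R$ is of order $\log N$. When $d$ is small, polynomial approximation allows a larger cutoff. The number $\kappa$ is the order of the best cutoff.

## 4 Analysis

This section proves Theorem 1 from five lemmas, whose proofs are in Appendix A. Theorems 2 and 3 are proved in Appendix B. Set

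$$\lambda=\mathsf r+\mathsf a_d(n)+2^{-L/3},\qquad m=\lfloor n/c_0\rfloor,$$

where $c_0$ is a large universal constant. If $\lambda\ge1$, $m<3$ or $L<40$, then $\lambda\gtrsim1$. In that case the transformer with zero weights suffices, because $\|f\|_\infty\le3C$. We exclude these cases from now on. In particular, $1/N\le\lambda<1$ and $\sigma^2/N=C^2/s^2$.

**Step 1: choosing universal frequencies without a cover of the class.**

**Lemma 1.** *There are at most $3m$ frequencies $\omega_j$ and weights $p_j\ge0$ summing to one, depending only on $\nu$ and $m$, with the following property. For every measurable $\rho$ with $|\rho|\le1$, there are $c_j\in\mathbb C$ with $|c_j|\le5$ and*

$$\Big\|\operatorname{Re}\int\rho\,\psi_\omega\,d\nu-\operatorname{Re}\sum_jp_jc_j\psi_{\omega_j}\Big\|_\infty^2\lesssim\mathsf a_d(m).$$

**Step 2: computing the features in logarithmic depth.** The standard constant-width approximation of a sinusoid has depth of order $\log^2(1/\varepsilon)$ (Elbrächter et al., 2021). We need to save one logarithm.

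**Lemma 2.** *For every $\omega\neq0$ and integer $J\ge0$, there is a function $\widetilde\psi_\omega$ with $\|\widetilde\psi_\omega\|_\infty\le1$ and $\|\widetilde\psi_\omega-\psi_\omega\|_\infty\le2^{1-J}$. Its real and imaginary parts are computed from $(x,1)$ by $2J+2$ feed-forward layers, using $O(1)$ spare rows, $O(1)$ hidden units per layer, and weights $O(2^J)$.*

Take $J=\lceil\log_4(1/\lambda)\rceil$ and define

$$\phi(x)=\frac1{\sqrt3}\Big(1,\ \iota x,\ \big(\sqrt{p_j}\operatorname{Re}\widetilde\psi_{\omega_j}(x),\ \sqrt{p_j}\operatorname{Im}\widetilde\psi_{\omega_j}(x)\big)_j\Big),\qquad\phi_i=\phi(x_i).$$

The block $\iota x$ is omitted when $\iota=0$. Then $\|\phi(x)\|\le1$ on $\mathcal B$. Since $\mathsf a_d(m)\lesssim\mathsf a_d(n)\le\lambda$, Lemmas 1 and 2 give, for each $f$ in the class, a vector $\theta$ with

$$\|\theta\|\le9C,\qquad\|f-\theta^\top\phi\|_\infty^2\lesssim C^2\lambda.\tag{6}$$

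**Step 3: bounding the effective dimension.** For a matrix $X$ with singular values $\varsigma_k$, let $\mathsf{df}(X)=\sum_k\min\{1,\varsigma_k^2/\lambda\}$. The next lemma is the main estimate.

**Lemma 3.** *For any $q\ge1$ and any $x_1,\dots,x_q\in\mathcal B$, the matrix $X$ with rows $\phi(x_i)^\top/\sqrt q$ satisfies $\mathsf{df}(X)\lesssim\lambda s^2$.*

It implies that ridge regression on these features is enough. Let

$$\widehat\theta=\arg\min_\vartheta\ \frac1N\sum_{i\le N}(y_i-\phi_i^\top\vartheta)^2+\lambda\|\vartheta\|^2,\qquad\mathcal E=\|\widehat\theta^\top\phi-f\|_{L^2(\mathcal D)}^2+\lambda\|\widehat\theta\|^2 .$$

**Lemma 4.** *We have $\mathbb E\,\mathcal E\lesssim C^2\lambda$. Moreover, $\mathcal E\lesssim C^2\lambda+(C^2+\sigma^2)(\log N)/N$ with probability $1-O(N^{-10})$.*

**Step 4: solving the ridge problem in context.** Let $T=1+\lceil\log_3(1/\lambda)\rceil$ and $y=(y_1,\dots,y_N,0)$.

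**Lemma 5.** *Suppose column $i$ contains $\sqrt3\phi_i$, $1$, $y_i$ and $w_i$ in disjoint rows, and that two further rows, including the last, are zero. Then $2T$ layers with two heads each and weights at most $N^{O(1)}$ produce, for every prompt, a prediction satisfying*

$$|\widehat y-\phi_{N+1}^\top\widehat\theta|\le\lambda\|\widehat\theta\|+N^{-2}\|y\|.$$

**Step 5: assembling the transformer.** Run the networks of Lemma 2 in parallel, with attention switched off. Their last layer also applies the factors $\sqrt{p_j}$ and copies the constant row. When $\iota=1$, the input rows containing $x_i$ serve as feature rows. Then apply Lemma 5.

This uses $O(m)$ spare rows and hidden units, which is at most $2n+4$ if $c_0$ is large. Since $\lambda\ge2^{-L/3}$ and $L\ge40$, the number of layers is

$$2J+2+2T\le8+2.4\log_2(1/\lambda)\le8+0.8L\le L.$$

We pad with identity layers. This proves (i).

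By Lemma 5, the risk conditional on the examples is $O(\mathcal E+N^{-4}\|y\|^2)$. Also, $\|y\|^2\lesssim N(C^2+\sigma^2)\lesssim N^2C^2$. This holds in expectation, and with probability $1-N^{-10}$ by (10) below. Lemma 4 now gives (ii) and (iii). ∎

## 5 Discussion

We have determined the minimax risk of in-context learning over Barron-style classes, and shown that transformers of logarithmic depth attain it for every input distribution. Several questions remain. Our depth lower bound is conditional, and our width lower bound covers only methods with fixed features. As in Li et al. (2025), the weights depend on the class, on $N$ and on $\sigma$, and they are constructed rather than trained. It would be useful to know whether pretraining finds comparable weights.

## Appendix A: Proof of key lemmas

### A.1 Proof of Lemma 1

Let $\epsilon_j$ be independent random signs. We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). It says that for 1-Lipschitz functions $\gamma_j$ and a bounded set of vectors $t$,

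$$\mathbb E\sup_t\sum_j\epsilon_j\gamma_j(t_j)\le\mathbb E\sup_t\sum_j\epsilon_jt_j .$$

If all $\gamma_j(0)=0$, the same holds with absolute values around both sums and a factor 2 on the right.

**A sampling inequality.** Let $(g_\omega)$ be a bounded measurable family of continuous real functions on $\mathcal B$. Draw $\omega_1,\dots,\omega_m$ independently from $\nu$, and consider the compact convex set $\mathcal Z=\{m^{-1}\sum_jc_jg_{\omega_j}:c_j\in[-1,1]\}$.

Let $\mu$ range over signed measures on $\mathcal B$ of total variation at most one, and put $G_\mu(\omega)=\int g_\omega\,d\mu$. For $F=\int\rho\,g_\omega\,d\nu$ with real $|\rho|\le1$, the Hahn–Banach and Riesz theorems give

$$\min_{h\in\mathcal Z}\|F-h\|_\infty=\sup_\mu\Big\{\int F\,d\mu-\max_{h\in\mathcal Z}\int h\,d\mu\Big\}\le\sup_\mu\Big\{\int|G_\mu|\,d\nu-\frac1m\sum_j|G_\mu(\omega_j)|\Big\}=:\Delta .$$

The variable $\Delta$ does not depend on $\rho$. Symmetrization, followed by contraction applied to $|\cdot|$, yields

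$$\mathbb E\Delta\le2\,\mathbb E\sup_\mu\frac1m\sum_j\epsilon_jG_\mu(\omega_j)=2\,\mathbb E\Big\|\frac1m\sum_j\epsilon_jg_{\omega_j}\Big\|_\infty.\tag{7}$$

For complex $g$ and $\rho$, write $\operatorname{Re}(\rho g)=\operatorname{Re}\rho\operatorname{Re}g-\operatorname{Im}\rho\operatorname{Im}g$. Apply (7) to both parts with one sample, and fix a sample for which the sum of the two $\Delta$'s is at most its mean. The resulting complex coefficients have modulus at most $\sqrt2$.

**The dimension-free bound.** Take $g_\omega=\psi_\omega$. By contraction, for each part the right side of (7) is at most $4\,\mathbb E\|m^{-1}\sum_j\epsilon_j\bar\omega_j\|\le4/\sqrt m$. With $p_j=1/m$, the squared error is at most $64/m$.

**The low-dimensional bound.** Put $\delta=6((\log m)/m)^{1/d}$, so that $\delta\ge e/m$. If $\delta>1$, then $\mathsf a_d(m)\gtrsim1/m$ and we are done. Assume $\delta\le1$.

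In the norm $\|\cdot\|_\infty$, the map $\omega\mapsto\psi_\omega$ is 1-Lipschitz in $\bar\omega$. It is 2-Lipschitz in $\log\|\omega\|$, since that derivative equals $\mathrm i\bar\omega^\top x\,e^{\mathrm i\omega^\top x}-\psi_\omega(x)$. By (3), clipping $\|\omega\|$ to $[\delta,1/\delta]$ changes $\psi_\omega$ by at most $4\delta$.

A volume comparison gives a $\delta$-net of the sphere with at most $2d(3/\delta)^{d-1}$ points. Combine it with a $\delta$-net of $[\log\delta,\log(1/\delta)]$. This gives a measurable rounding map $\pi$ with $\|\psi_\omega-\psi_{\pi(\omega)}\|_\infty\le7\delta$, whose range has size at most

$$2d(3/\delta)^{d-1}\delta^{-1}\log(e/\delta)\le(6/\delta)^d\log m=m.$$

Now take $g_\omega=\psi_\omega-\psi_{\pi(\omega)}$, which is 2-Lipschitz in $x$. A $(\delta/m)$-net of $\mathcal B$ has at most $(3m/\delta)^d$ points. Hoeffding's inequality and a union bound show that the right side of (7) is $O(\delta\sqrt{d(\log m)/m})$. Its square is $O(d\,m^{-1-2/d}\log^3m)$.

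The approximant is the real part of

$$\int\rho\,\psi_{\pi(\omega)}\,d\nu+\frac1m\sum_jc_j\psi_{\omega_j}-\frac1m\sum_jc_j\psi_{\pi(\omega_j)}.$$

Each of the three terms is an average over at most $m$ frequencies. Its weights do not depend on $\rho$, and its coefficients have modulus at most $\sqrt2$. Dividing the weights by 3 gives coefficients at most $3\sqrt2<5$. The better of the two constructions proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $u=\bar\omega^\top x\in[-1,1]$, $r=\max\{\|\omega\|,2^{-J}\}$ and $\gamma(u)=(e^{\mathrm iru}-1)/r$. By (3), $|\gamma(u)-\psi_\omega(x)|\le2^{-J}$. Let $\widetilde\psi_\omega(x)$ be the value at $u$ of the piecewise linear interpolant of $\gamma$ on the grid $2^{-J}\mathbb Z$. Both norm bounds follow because $\gamma$ is 1-Lipschitz and $\gamma(0)=0$.

To compute the interpolant, we split its nodes by residue modulo 3. Let $\chi_{l,j}=(1-|2^lu-j|)_+$ and $\zeta_l=e^{\mathrm ir2^{-l}}$. For $a\in\mathbb Z/3\mathbb Z$, define

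$$S_{l,a}=\sum_{j\equiv a}\zeta_l^j\chi_{l,j},\qquad M_{l,a}=\operatorname{median}\big(0,\ S_{l,a},\ \zeta_l^{-1}S_{l,a+1}\big),$$

where the median acts separately on real and imaginary parts. Then $\widetilde\psi_\omega=(\sum_aS_{J,a}-1)/r$.

When $2^lu\in[j,j+1]$, only $\chi_{l,j}$ and $\chi_{l,j+1}$ can be nonzero. If $j\equiv a$, the median equals $\zeta_l^j\min\{\chi_{l,j},\chi_{l,j+1}\}$. Otherwise one of $S_{l,a},S_{l,a+1}$ vanishes, and so does the median. Since $\min\{\chi_{l,j},\chi_{l,j+1}\}=\frac12\chi_{l+1,2j+1}$, we obtain

$$M_{l,a}=\tfrac12\sum_{j\equiv a}\zeta_l^j\chi_{l+1,2j+1}.$$

The identity $\chi_{l,j}=\chi_{l+1,2j}+\frac12(\chi_{l+1,2j-1}+\chi_{l+1,2j+1})$ now gives

$$S_{l+1,2a}=\big(S_{l,a}-M_{l,a}-\zeta_lM_{l,a-1}\big)+2\zeta_{l+1}M_{l,a+1}.\tag{8}$$

The bracket collects the even nodes $2j$ with $j\equiv a$. The last term collects the odd nodes $2j+1$ with $j\equiv a+1$. As $a\mapsto2a$ is a bijection, (8) determines all three sums at level $l+1$.

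For real $\alpha,\beta$,

$$\operatorname{median}(0,\alpha,\beta)=\alpha_+-(\alpha_+-\beta_+)_+-\alpha_-+(\alpha_--\beta_-)_+ .$$

A residual layer can also copy or overwrite a row, because $t=t_+-t_-$. Thus (8) takes two layers of constant width. One initial layer computes $S_{0,0}=1-u_+-u_-$ and $S_{0,\pm1}=\zeta_0^{\pm1}u_\pm$. One final layer, with weights $O(1+1/r)$, forms $\widetilde\psi_\omega$. ∎

### A.3 Proof of Lemma 3

From the definition,

$$\mathsf{df}(X)\le\min\big\{\operatorname{rank}X,\ \|X\|_*/\sqrt\lambda,\ \|X\|_{\rm F}^2/\lambda\big\}.\tag{9}$$

Weyl's inequality $\varsigma_{2k-1}(X+X')\le\varsigma_k(X)+\varsigma_k(X')$ gives $\mathsf{df}(X+X')\le4\,\mathsf{df}(X)+4\,\mathsf{df}(X')$. We may therefore split $X$ into a bounded number of summands. We may also bound a complex matrix in place of its real and imaginary parts. Note that $\lambda s^2\ge s/\kappa\ge1$.

The constant column has rank one. The linear block, if present, contributes at most $\min\{d,1/\lambda\}$. This is at most $\lambda s^2$, because then $\lambda\ge\min\{d,s\}/s^2$. Replacing $\widetilde\psi$ by $\psi$ changes $X$ by a matrix of squared Frobenius norm at most $4\lambda$, which contributes at most 4.

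It remains to show that $\mathsf{df}(Y)\lesssim s/\kappa$ for the matrix $Y_{ij}=\sqrt{p_j/q}\,\psi_{\omega_j}(x_i)$. Put $R=\kappa/150$. By (3), the columns with $\|\omega_j\|>R$ have total squared norm at most $4/R^2$. They contribute $O(1/(\kappa^2\lambda))=O(s/\kappa)$. So we may assume that all $\|\omega_j\|\le R$.

**Case 1: $\kappa<12d$.** By (4), $\kappa\le12\log(es)$. Expanding the exponential gives

$$Y=\sum_{k\ge1}\frac{\mathrm i^k}{k!}X_k\Omega_k^\top,$$

where $X_k$ has rows $x_i^{\otimes k}/\sqrt q$ and $\Omega_k$ has rows $\sqrt{p_j}\,\omega_j^{\otimes k}/\|\omega_j\|$. We have $\|X_k\Omega_k^\top\|_*\le\|X_k\|_{\rm F}\|\Omega_k\|_{\rm F}\le R^{k-1}$. Hence $\|Y\|_*\le e^R\le(es)^{0.08}$. By (9),

$$\mathsf{df}(Y)\le(es)^{0.08}\sqrt{s\kappa}\lesssim s/\kappa,$$

where the last step uses $\kappa\lesssim\log(es)$.

**Case 2: $\kappa\ge12d$.** Truncate the same series at degree $k=\lfloor\kappa/12\rfloor$, and note that $k\ge\kappa/24\ge2eR$. The truncation error in each $\psi_{\omega_j}$ is at most

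$$R^k/(k+1)!\le(eR/k)^k\le2^{-k}\le24/\kappa.$$

By the Frobenius bound in (9), the remainder contributes $O(s/\kappa)$.

The columns of the truncated matrix are values of polynomials of degree at most $k$. Since $k+d\le\kappa/6$ and $\kappa\le d\,s^{1/(d+1)}$, its rank is at most

$$\binom{k+d}d\le\Big(\frac{e(k+d)}d\Big)^d\le\Big(\frac\kappa{2d}\Big)^d\le\frac1\kappa\Big(\frac\kappa d\Big)^{d+1}\le\frac s\kappa.\qquad∎$$

### A.4 Proof of Lemma 4

**Expected prediction error.** We use a leave-one-out argument, as in Mourtada and Rosasco (2022). Let $q=N+1$. Let $\Phi$ have rows $\phi_1^\top,\dots,\phi_q^\top$, and put $A=\Phi(\Phi^\top\Phi+N\lambda I)^{-1}\Phi^\top$ and $\mathbf f=(f(x_i))_{i\le q}$.

The Sherman–Morrison formula gives $\phi_q^\top\widehat\theta=\sum_{i\le N}A_{qi}y_i/(1-A_{qq})$. It also gives $A_{qq}\le1/2$, because $N\lambda\ge1$. Therefore

$$|\phi_q^\top\widehat\theta-f(x_q)|\le2\Big|\big((A-I)\mathbf f\big)_q+\sum_{i\le N}A_{qi}z_i\Big|.$$

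Averaging over the noise and using exchangeability of the inputs,

$$\mathbb E\big(\phi_q^\top\widehat\theta-f(x_q)\big)^2\le\frac4q\,\mathbb E\big[\|(I-A)\mathbf f\|^2+\sigma^2\operatorname{tr}A^2\big].$$

We have $\|I-A\|\le1$ and $\|(I-A)\Phi\|\le\sqrt{N\lambda}$. So (6) gives $\|(I-A)\mathbf f\|^2\lesssim NC^2\lambda$. Lemma 3 gives $\sigma^2\operatorname{tr}A^2\lesssim\sigma^2\lambda s^2=NC^2\lambda$. The expected prediction error is thus $O(C^2\lambda)$.

**Error in the coefficients.** Now let $\Phi$ contain only the first $N$ rows. Put $S=\Phi^\top\Phi/N$, $A'=\Phi(S+\lambda I)^{-1}\Phi^\top/N$ and $Z=\|(S+\lambda I)^{1/2}(\widehat\theta-\theta)\|^2$. With $\eta_i=f(x_i)-\theta^\top\phi_i$,

$$\widehat\theta-\theta=(S+\lambda I)^{-1}\big(-\lambda\theta+\Phi^\top(\eta+z)/N\big).$$

By (6), $Z\lesssim C^2\lambda+z^\top A'z/N$. By Lemma 3, $\operatorname{tr}A'\lesssim\lambda s^2$. Hence $\mathbb EZ\lesssim C^2\lambda$. Since $\lambda\|\widehat\theta\|^2\lesssim C^2\lambda+Z$, the first claim of the lemma follows.

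**The high-probability bound.** Hsu et al. (2012, Theorem 2.1) imply that, for every fixed $0\preceq A'\preceq I$ and $t>0$,

$$\mathbb P\big(z^\top A'z>\sigma^2(2\operatorname{tr}A'+3t)\big)\le e^{-t}.\tag{10}$$

So $Z\lesssim C^2\lambda+\sigma^2(\log N)/N$ with probability $1-N^{-10}$.

We also use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Suppose $X_i$ are independent centered symmetric matrices with $\|X_i\|\le v$ and $\sum_i\mathbb EX_i^2\preceq V$, where $\|V\|=v$. Then for $t\ge\sqrt v+v/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2}{2v(1+t/3)}\Big).$$

Put $\gamma=110(\log N)/N$, $\Sigma=\mathbb E\phi_1\phi_1^\top$, $\xi_i=(\Sigma+\gamma I)^{-1/2}\phi_i$ and $B=\mathbb E\xi_1\xi_1^\top\preceq I$. Take $X_i=(B-\xi_i\xi_i^\top)/N$ and $v=1/(\gamma N)$. Since $\|\xi_i\|^2\le1/\gamma$, we have $\|X_i\|\le v$ and $\sum_i\mathbb EX_i^2\preceq vB$. Obtain $V$ from $vB$ by raising its top eigenvalue to $v$, so that $\operatorname{tr}V/v\le1+1/\gamma$. The choice $t=1/2$ shows that $\Sigma\preceq2S+\gamma I$ with probability $1-O(N^{-10})$.

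On both events, $\mathcal E\lesssim C^2\lambda+(1+\gamma/\lambda)Z$. This proves the claim if $\gamma\le\lambda$.

Suppose $\gamma>\lambda$. By (4), $\lambda\ge s^{-3/2}$, so $\sigma^2/N\le C^2\lambda^{4/3}$. Then $Z/\lambda\lesssim C^2(1+\gamma^{1/3}\log N)\lesssim C^2$, and $\mathcal E\lesssim C^2\gamma$. ∎

### A.5 Proof of Lemma 5

**Intended updates.** Let $\Phi$ contain all $N+1$ feature rows. Put $P=\operatorname{diag}(w_1,\dots,w_{N+1})$ and $\Gamma(G)=GG^\top P$. Start from $G_0=\Phi/\sqrt N$, $v_0=y$ and $\lambda_0=\lambda$. With $\Gamma_t=\Gamma(G_t)$, iterate

$$G_{t+1}=(3I-4\Gamma_t)G_t,\qquad v_{t+1}=(I-\alpha_t\Gamma_t+\beta_t\Gamma_t^2)v_t,\qquad\lambda_{t+1}=\lambda_t(3+4\lambda_t)^2.\tag{11}$$

Here $\alpha_t=(24+16\lambda_t)/(3+4\lambda_t)^2$ and $\beta_t=16/(3+4\lambda_t)^2$. Both lie in $[0,3]$ and do not depend on the prompt.

Let $p(u)=u(3-4u)^2$. It maps $[0,1]$ into itself, because $1-p(u)=(1-u)(1-4u)^2$. With $S_t=G_t^\top PG_t$, we have

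$$G_{t+1}=G_t(3I-4S_t),\qquad S_{t+1}=p(S_t),\qquad\Gamma_{t+1}=p(\Gamma_t).$$

Hence $0\preceq S_t\preceq I$ for all $t$. Also $G_t=G_0R_t$, where $R_t$ is a polynomial in $S_0$ with $\|R_t\|\le3^t$.

Let $r=y-\Phi\widehat\theta$, so that $r_{N+1}=-\phi_{N+1}^\top\widehat\theta$. The normal equations read $\Phi^\top Pr/N=\lambda\widehat\theta$, and they give $v_0=(I+\Gamma_0/\lambda_0)r$. Expanding both sides verifies the identity

$$(1-\alpha_tu+\beta_tu^2)(1+u/\lambda_t)=1+p(u)/\lambda_{t+1}.$$

By induction, $v_t=(I+\Gamma_t/\lambda_t)r$ for all $t$. Therefore $v_T-r=(\lambda/\lambda_T)\Phi R_T^2\widehat\theta$.

Finally, $\lambda_T\ge9\lambda_{T-1}^2\ge9(9^{T-1}\lambda)^2\ge9^T$, since $9^{T-1}\lambda^2\ge1$. Consequently

$$\big|(v_T)_{N+1}+\phi_{N+1}^\top\widehat\theta\big|\le\lambda\|\widehat\theta\|.\tag{12}$$

**Parameter design.** In round $t$, let $g_i$ be the $i$-th row of the current matrix $G$. Column $i$ stores $\sqrt{3N}\,3^{-t}g_i$ in its feature rows and $v_i$ in its label row.

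Following Li et al., we use the logistic function in its linear regime. Fix a small $\tau>0$. Choose the two heads so that their $(i,j)$ logits are

$$\tau Ng_i^\top g_j+(1-w_i)\log\tau\qquad\text{and}\qquad(1-w_i)\log\tau .$$

Both are bilinear in the columns $h_i$ and $h_j$. Give the heads value matrices $4V/\tau$ and $-4V/\tau$. The layer then adds $\sum_i\widetilde\Gamma(G)_{ji}Vh_i$ to column $j$, where $\widetilde\Gamma(G)_{ji}$ is $4/(N\tau)$ times the difference of the two logistic values.

A round takes two layers. The first writes $u=\widetilde\Gamma v$ into a spare row. The second makes three simultaneous updates:

- It adds $-\alpha_t\widetilde\Gamma v+\beta_t\widetilde\Gamma u$ to $v$.
- It applies $I-\frac43\widetilde\Gamma$ to each feature row.
- It subtracts $\widetilde\Gamma v$ from $u$, which clears the spare row.

The transformer thus runs (11) exactly, with $\widetilde\Gamma$ in place of $\Gamma$. Call its iterates $\widetilde G_t$ and $\widetilde v_t$. All feed-forward layers are trivial except the last, which writes $-\widetilde v_T$ to the output row.

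**Controlling the linearization error.** We have $|\sigma_{\sf attn}(u)-\frac12-\frac u4|\le u^2$ and $\sigma_{\sf attn}'(u)\le e^u$. Put $B=9^{T+1}N$ and assume $\tau B\le1$. If all $\|g_i\|\le3^{T+1}$, each entry of $\widetilde\Gamma(G)-\Gamma(G)$ is at most $11\tau B^2/N$ in magnitude. Its spectral norm is then at most $22\tau B^2$.

Let $\Lambda=\operatorname{diag}(1,\dots,1,3^{-T})$. Then $\Lambda\Gamma(G)\Lambda^{-1}=\Gamma(\Lambda G)$. Also $\|\Lambda G_t\|\le2$ for $t\le T$, because $\|PG_t\|\le1$ and the last row of $G_t$ has norm at most $3^t$.

Put $\zeta=22\cdot3^T\tau B^2$ and $e_t=\|\Lambda(\widetilde G_t-G_t)\|$. As long as $e_t\le1$, the rows of $\widetilde G_t$ have norm at most $3^{T+1}$, and

$$\|\Lambda\Gamma_t\Lambda^{-1}\|\le4,\qquad\big\|\Lambda\big(\widetilde\Gamma(\widetilde G_t)-\Gamma_t\big)\Lambda^{-1}\big\|\le5e_t+\zeta.$$

It follows that $e_{t+1}\le19e_t+12(5e_t+\zeta)$. If $100^T\zeta\le1$, induction gives $e_t\le100^t\zeta$ for all $t\le T$.

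After conjugation by $\Lambda$, the matrices that update $v_t$ and $\widetilde v_t$ therefore have norm $O(1)$ and differ by $O(100^T\zeta)$. Telescoping their products gives $\|\widetilde v_T-v_T\|\le c^T\zeta\|y\|$ for a universal $c$. Since $T\lesssim\log N$, a choice $\tau=N^{-O(1)}$ meets all the conditions above and makes this at most $N^{-2}\|y\|$. Together with (12), this proves the lemma. ∎

## Appendix B: Proof of the lower bounds

### B.1 Proof of Theorem 2

**A testing bound.** Let $g_1,\dots,g_m$ be orthonormal in $L^2(\mathcal D)$, and let $e^{-1/2}\le w\le1$ on $\mathcal B$. Consider the functions $f_\epsilon=\alpha w\sum_j\epsilon_jg_j$ for $\epsilon\in\{\pm1\}^m$. We claim that

$$\inf_{\widehat f}\max_\epsilon\mathbb E\|\widehat f-f_\epsilon\|^2_{L^2(\mathcal D)}\gtrsim m\alpha^2\qquad\text{if }\alpha\le\frac\sigma{2\sqrt N}.\tag{13}$$

This is Assouad's argument. Let $\widehat\epsilon_j$ be the sign of $\langle\widehat f/w,g_j\rangle$. By Bessel's inequality, the loss is at least $e^{-1}\alpha^2\,\#\{j:\widehat\epsilon_j\ne\epsilon_j\}$. Flipping one sign changes the law of the examples by at most $2N\alpha^2/\sigma^2\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. Under the uniform prior, each sign is thus wrong with probability at least $1/4$.

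**A cube with small Barron-style parameter.** Fix $k\le d$ and $m\ge1$. Let $\mathcal D$ be uniform on $[-k^{-1/2},k^{-1/2}]^k\times\{0\}\subset\mathcal B$. Choose $m$ distinct frequencies

$$\omega_j\in\pi\sqrt k\,\{1,\dots,\lceil m^{1/k}\rceil\}^k\times\{0\}.$$

The functions $g_j(x)=\sqrt2\sin(\omega_j^\top x)$ are orthonormal, and $\|\omega_j\|\le2\pi km^{1/k}$.

Take $w(x)=e^{-\|x\|^2/(2d)}$. This is the characteristic function of the $\mathcal N(0,I/d)$ density $\varphi$, and $\int\|\omega\|\varphi(\omega)\,d\omega\le1$. Each $f_\epsilon$ is a Schwartz function that vanishes at $0$, and

$$|F_{f_\epsilon}(\omega)|\le\frac\alpha{\sqrt2}\sum_j\big(\varphi(\omega-\omega_j)+\varphi(\omega+\omega_j)\big).$$

The class $\mathcal F=\{f_\epsilon\}$ therefore satisfies

$$C_{\mathcal F}\le\sqrt2\,\alpha\sum_j(\|\omega_j\|+1)\le12\,\alpha\,k\,m^{1+1/k}.\tag{14}$$

**Part (i).** It suffices to treat each term of $\mathsf r$ separately, and then use the instance for the largest.

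*The term $1/(s\kappa)$.* Let $k$ attain the minimum defining $\kappa$. Take $m=\lfloor s/\kappa\rfloor\ge1$ and $\alpha=C/(12s)$. Then $m\le s^{k/(k+1)}$, so $km^{1/k}\le\kappa$, and (14) gives $C_{\mathcal F}\le C$. Since $C/s\le\sigma/\sqrt N$, (13) applies and gives risk $\gtrsim C^2/(s\kappa)$.

*The term $1/N$.* Take the two functions with $m=k=1$ and $\alpha=C/12$. Change $\mathcal D$ so that it puts mass $1/(2N)$ at $e_1/2$ and the rest at $0$. The two functions agree at $0$ and differ by $\gtrsim C$ at $e_1/2$. With probability at least $1/(4N)$, all examples lie at $0$ while the query lies at $e_1/2$. The risk is thus $\gtrsim C^2/N$.

*The linear term.* Take $m=\min\{d,\lfloor s\rfloor\}$ and $\mathcal D$ uniform on $e_1,\dots,e_m$. Let $g_j(x)=\sqrt m\,e_j^\top x$, $w=1$ and $\alpha=C/(12s)$. Each $f_\epsilon$ is linear, with slope of norm $\alpha m\le C$. By (13), the risk is $\gtrsim C^2m/s^2$.

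**Part (ii).** Use the cube with $m=2n$ and $k=\min\{d,\lceil\log(en)\rceil\}$. Choose $\alpha$ so that the right side of (14) equals $C$. Given a space $\mathcal V$ of dimension $n$, let $\Pi$ be the orthogonal projection onto $\{h/w:h\in\mathcal V\}$. The squared distance from $f_\epsilon$ to $\mathcal V$, averaged over $\epsilon$, is at least

$$e^{-1}\alpha^2\sum_j\big(1-\|\Pi g_j\|_{L^2(\mathcal D)}^2\big)\ge e^{-1}\alpha^2n\asymp\frac{C^2}{k^2n^{1+2/k}}\gtrsim\frac{C^2\mathsf a_d(n)}{\log^6(en)}.\qquad∎$$

### B.2 Proof of Theorem 3

Put $r=1/(100Nd^2)$, and let $\nu$ be uniform on $\{re_j:j\in[d]\}$. The idea is to encode the permutations in a task whose examples can be generated without knowing its slope.

**The task.** Index the coordinates by pairs $(t,i)$ with $0\le t\le\ell$ and $i\in[\ell]$. Define $\Pi$ by $\Pi e_{t-1,i}=e_{t,\pi_t(i)}$ and $\Pi e_{\ell,i}=0$, and put $A=I-\Pi$. Then $\|A\|\le2$, and $A^{-1}=\sum_{t\ge0}\Pi^t$ has entries in $\{0,1\}$. The answer to $\mathsf{PERM}_\ell$ is $\beta=e_{\ell,1}^\top A^{-1}e_{0,1}$.

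Let $a=A^{-1}e_{0,1}/d$ and $f(x)=\sum_ja_j\sin(re_j^\top x)/r$. Taking $\rho(re_j)=-\mathrm i\,d\,a_j$ shows that $f\in\mathcal F(\nu,1,0)$. Also, $|f(x)-a^\top x|\le r^2/6$ on $\mathcal B$.

Let $\mathcal D$ be the law of $x=A^\top g/(20d^2)$, where $g$ is uniform on $[10d]^d$. Define the shifted point $x'=x+e_{\ell,1}/(20d^2)$. With $\delta=1/(20d^3)$,

$$a^\top x=\delta\,g_{0,1},\qquad a^\top x'=\delta\,(g_{0,1}+\beta).$$

**The simulated prompt.** On a genuine prompt, Markov's inequality gives $|\widehat y-f(x_{N+1})|\le\delta/8$ with probability at least $0.97$. On this event, $|\widehat y-a^\top x_{N+1}|\le\delta/4$.

We now modify the prompt in two ways.

1. Replace each label by $a^\top x_i+z_i$, which is computable from the underlying $g$ and $z_i$ alone. This changes the law of the prompt by at most $Nr^2/12<0.01$ in total variation.
2. Replace the query by its shifted version. This amounts to translating its $g$ by the 0/1 vector $A^{-\top}e_{\ell,1}$, which changes the law by at most $d/(10d)=0.1$.

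On the modified prompt, $|\widehat y/\delta-g_{0,1}-\beta|\le1/4$ with probability at least $0.8$, where $g$ is the vector underlying the query.

The random choices do not depend on the permutations. Take polynomially many independent copies. By Hoeffding's inequality and a union bound over the at most $\ell^{\ell^2}$ instances, we can fix the choices so that a majority of the copies succeed on every instance. Each prompt entry is then a fixed affine function of the input bits.

**The circuit.** It remains to compute $\widehat y$ within $\delta/8$. Since the logistic function is bounded, each layer enlarges the entries by a factor of at most $2^{\operatorname{poly}(d)}$. All entries are therefore at most $2^{\operatorname{poly}(d)}$. On this range, each layer is $2^{\operatorname{poly}(d)}$-Lipschitz in its input and weights. So fixed-point arithmetic with $\operatorname{poly}(d)$ bits suffices.

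A layer consists of a bounded number of rounds of sums, products, comparisons and logistic evaluations. To accuracy $2^{-b}$, the logistic function is $0$ or $1$ outside $[-b,b]$. Inside that interval it is obtained from $O(b)$ Taylor terms of the exponential and one division. Iterated addition, iterated multiplication and division of binary integers have polynomial-size threshold circuits of constant depth (Hesse et al., 2002). Each layer thus costs constant depth. Thresholding $\widehat y/\delta-g_{0,1}$ at $1/2$ in each copy and taking a majority completes the circuit. ∎
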